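# On the Memorization Capacity of Message-Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing network can fit any labeling of finitely many graphs that is consistent with color refinement, but the size needed to do so has not been determined. We determine it up to constant factors for ReLU networks and arbitrary real vertex features. For $N$ graphs on at most $n$ vertices, networks with $T\le n/8-1$ layers need $\Theta(N\rho_T(n))$ parameters in the worst case, apart from a linear projection of the input. The function $\rho_T(n)$ is explicit. It grows like $(\log n)^T$ for small $T$ and reaches $\Theta(n)$ when $T$ is about $\log n/\log\log n$. We also prove a lower bound for networks of any depth, which is tight for two graphs. In particular, there are two $n$-vertex graphs that color refinement separates in $O(\log n/\log\log n)$ rounds, but that no ReLU message-passing network with $o(n)$ parameters separates, whatever its weights.

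## 1 Introduction

Message-passing neural networks (MPNNs) are the standard architecture for learning on graphs. Their expressive power is usually described through color refinement, also called the one-dimensional Weisfeiler–Leman test. Some MPNN with $T$ layers separates two graphs if and only if $T$ rounds of color refinement do (Morris et al., 2019; Xu et al., 2019).

This equivalence tells us which datasets can be fitted, but not how large the network must be. Grohe (2021) drew attention to the question of size, and later work has studied networks that imitate color refinement without knowing the input graphs in advance (Aamand et al., 2022; Khalife & Basu, 2023). A trained network has an easier task. Its weights depend on the data, and it only has to produce one label per graph. The relevant quantity is then the **memorization capacity**, by which we mean the number of parameters needed to fit the hardest dataset of a given size.

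For feed-forward ReLU networks and $N$ arbitrary distinct inputs of fixed dimension, this number is $\Theta(N)$ (Sontag, 1997; Zhang et al., 2017). A dataset of $N$ graphs with $n$ vertices has only $N$ labels, but it has $nN$ feature vectors. It is natural to ask which of these two numbers governs the size of the network.

We show that the answer moves from the first to the second as the number of rounds grows. Without message passing, $\Theta(N)$ parameters are needed, independently of $n$. Each of the first few rounds multiplies this by $\log n$, and after about $\log n/\log\log n$ rounds the capacity is $\Theta(nN)$. Our upper and lower bounds agree up to absolute constants throughout this transition.

We then allow more layers than color refinement needs. A deeper network can send information back to a vertex and so adapt its nonlinearities to the input graph. We prove that for a worst-case pair of graphs this saves at most a constant factor.

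## 2 Related Work

### Memorization capacity

Interpolation of $N$ points by networks of size $O(N)$ is classical (Baum, 1988; Zhang et al., 2017). Sontag (1997) proved that linear size is necessary for arbitrary points. For well-separated points, sublinear size is possible (Park et al., 2021), and $\tilde O(\sqrt N)$ is optimal up to logarithmic factors (Vardi et al., 2022). Siegel (2024) showed that the linear lower bound returns when the separation is exponentially small. Like Sontag, we assume no separation.

For sequences, Kajitsuka & Sato (2025) showed that the capacity of Transformers in next-token prediction is almost independent of the input length. One of their lemmas, a multiset form of a theorem of Bondy (1972), says that $N$ distinct multisets can be told apart by the multiplicities of at most $N$ elements. We use this argument at the readout of our network.

### Size of message-passing networks

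Morris et al. (2019) simulate color refinement on a given graph with width linear in its number of vertices. Yehudai et al. (2021) fit arbitrary functions of local patterns with a construction based on feed-forward memorization. For discrete inputs, Aamand et al. (2022) use random hashing to reach polylogarithmic size per layer. With a non-polynomial analytic activation, scalar hidden states and constant size per layer suffice (Amir et al., 2023; Bravo et al., 2024).

The known lower bounds concern networks that must handle many possible inputs. Aamand et al. (2022) prove a logarithmic lower bound for randomized simulation of one round. Khalife & Basu (2023) show that every fixed piecewise polynomial network confuses some pair of trees, where the pair depends on the network. Loukas (2020) bounds the communication needed to distinguish whole classes of graphs. None of these results gives a pair of graphs that is hard for all weights.

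Amir et al. (2023) observed that a function that is affine near $a$ has the same sum on $\{a-1,a+1\}$ as on $\{a,a\}$. Davidson & Dym (2025) use nested perturbations of this kind to study stability. Our lower bounds combine this observation with the parity gadget of Cai et al. (1992).

**Table 1.** Size bounds for ReLU networks. Here $d$ is the feature dimension, and $\rho_T$ is given in Definition 4.1.

| Paper | Task | Weights depend on the data | Upper bound | Lower bound |
|---|---|---|---|---|
| Sontag (1997); Zhang et al. (2017) | fit $N$ vectors | yes | $O(d+N)$ | $\Omega(N)$ |
| Morris et al. (2019) | color refinement on $N$ graphs | yes | width $O(nN)$ | – |
| Aamand et al. (2022) | one round, discrete inputs | no | $\mathrm{polylog}(n)$ | logarithmic |
| Khalife & Basu (2023) | separate all trees of depth two | no | – | unbounded |
| **This paper** | fit $N$ graphs with $T$ layers | yes | $O(d+N\rho_T(n))$ | $\Omega(N\rho_T(n))$ |
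| **This paper** | separate two graphs, any depth | yes | $O(d+\rho_T(n))$ | $\Omega(\rho_T(n))$ |

## 3 Preliminaries

### 3.1 Notation

Logarithms are in base $2$, and $[m]=\{1,\dots,m\}$. Unless we say otherwise, the constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ are absolute. A graph $G$ is finite, simple and undirected, and each vertex $v\in V(G)$ carries a feature $x_v\in\mathbb R^d$. We write $\Gamma(v)$ for the set of neighbors of $v$ and $\mathbf 1_S$ for the indicator function of a set $S$.

### 3.2 Color refinement

The color of a vertex after $t$ rounds is defined by

$$c_0(v)=x_v,\qquad c_t(v)=\big(c_{t-1}(v),\ \{\!\{c_{t-1}(u):u\in\Gamma(v)\}\!\}\big),$$

where double braces denote a multiset. Two graphs are **$T$-distinguishable** if their multisets of colors after $T$ rounds differ. They then remain distinguishable in all later rounds.

### 3.3 Networks and their size

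A **feed-forward network** is a sequence of units. Each unit takes a weighted sum of some inputs and earlier units, adds a bias, and returns either the result or its ReLU. Some units are designated as outputs. The **size** is the total number of weights and biases, which may be arbitrary real numbers. This definition allows sparse layers and skip connections.

An **MPNN with $L$ layers** consists of feed-forward networks $F_0,\dots,F_L,F_{\mathrm{out}}$ and computes

$$h_0(v)=F_0(x_v),\qquad h_\ell(v)=F_\ell\Big(h_{\ell-1}(v),\sum_{u\in\Gamma(v)}h_{\ell-1}(u)\Big),\qquad \mathcal N(G)=F_{\mathrm{out}}\Big(\sum_{v\in V(G)}h_L(v)\Big).$$

Its size is the sum of the sizes of these networks. In an MPNN **with global sums**, $F_\ell$ also receives $\sum_{u\in V(G)}h_{\ell-1}(u)$. We allow global sums only where we say so.

## 4 Memorization Capacity of Message-Passing Networks

Section 4.1 states the problem and defines the function that answers it. Section 4.2 treats networks with at most as many layers as there are rounds of color refinement. Section 4.3 removes the limit on depth.

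### 4.1 Problem setting

An **$(N,n,T)$-dataset** consists of at most $N$ graphs $G_i$, each with at most $n$ vertices, and labels $y_i\in\mathbb R$, such that graphs with different labels are $T$-distinguishable. This condition is necessary for a network with $T$ layers to fit the labels. A network **memorizes** the dataset if $\mathcal N(G_i)=y_i$ for every $i$.

**Definition 4.1.** The *cost* of a sequence of integers $k_1,\dots,k_\tau\ge2$ is

$$\sum_{i=1}^{\tau}k_1\cdots k_{i-1}\,2^{k_i}.$$

For an integer $T\ge0$ and a real $n>0$, let $\rho_T(n)$ be the largest product $k_1\cdots k_\tau$ of a sequence of length $\tau\le T$ and cost at most $n$. The empty sequence has cost $0$ and product $1$.

Such a sequence describes a rooted tree in which every node at depth $i-1$ has $k_i$ children. A node with $k\geq 2$ children costs $2^k$, and $\rho_T(n)$ is the largest number of leaves that the budget allows.

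**Lemma 4.1 (Growth of $\rho_T$).** We have $\rho_T(2n)\le3\rho_T(n)$ for all $n>0$. For $n\ge2$, the following also hold.

1. $\rho_T(n)\le\min\{n,(\log n)^T\}$.
2. If $k=\lfloor\log n-T\log\log n\rfloor\ge2$, then $\rho_T(n)\ge k^T$.
3. If $(T+1)!\ge n$, then $\rho_T(n)\ge n/14$.

The proof is in Appendix A. In particular, $\rho_T(n)=(1-o(1))(\log n)^T$ when $T=o(\sqrt{\log n/\log\log n})$.

### 4.2 Networks with $T$ layers

#### 4.2.1 Upper bound

**Theorem 4.1 (Upper bound).** Every $(N,n,T)$-dataset with features in $\mathbb R^d$ is memorized by an MPNN with at most $T$ layers and size

$$O\big(d+N\rho_T(n)\big).$$

The proof is in Appendix B.1.

**Remark 4.1 (Architecture).** After one linear projection of the input, the network has the form of a graph isomorphism network (Xu et al., 2019). Its states are scalars, and each update has one hidden layer. The bound therefore does not rely on sparse weight matrices or skip connections.

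#### 4.2.2 Proof outline of Theorem 4.1

To tell $N$ graphs apart, it is enough to count the vertices of $N-1$ suitable colors. However, recognizing a prescribed color may require recognizing many colors of the previous round. We avoid this by not prescribing the colors.

Suppose that two multisets of colors differ, and let $X$ be the set of colors whose multiplicities differ. Any test that accepts exactly one member of $X$ separates the multisets. It does not matter which member it accepts, or how it behaves outside $X$.

We find such a test by halving. We take two remaining members of $X$ and separate their neighborhoods, which is a problem of the same kind one round earlier. We then continue on the smaller side. Thus one test at round $t$ needs only logarithmically many tests at round $t-1$.

A run of $k$ halvings needs about $2^k$ color classes that first appear in round $t$. Over all rounds, at most $2nN$ classes appear. This is the budget in Definition 4.1.

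#### 4.2.3 Lower bound

**Theorem 4.2 (Lower bound).** Let $N\ge2$, $T\ge0$ and $n\ge8(T+1)$. There is an $(N,n,T)$-dataset with scalar integer features and labels in $\{0,1\}$ such that every MPNN with at most $T$ layers that memorizes it has size

$$\Omega\big(N\rho_T(n)\big).$$

The proof, in Appendices B.2 and B.3, turns the tree of Definition 4.1 into a circuit of parity gates. The graphs come in pairs that differ only in the parity at the root. Each input bit of the circuit is encoded as the difference between $\{a-1,a+1\}$ and $\{a,a\}$. The network must read every bit, so it needs a breakpoint near every such $a$. For suitable values of $a$, the number of parameters must then be proportional to the number of bits.

**Remark 4.2 (Labels on vertices).** If every vertex has its own label, consistent with $c_T$, then the capacity for $d=1$ is $\Theta(nN)$. The upper bound follows from Lemma B.4, and the lower bound from Lemma C.2 applied to graphs without edges. Hence, once $(T+1)!\ge n$ in Theorem 4.2, one label per graph costs as much as one label per vertex. The expensive step is identifying the graph, since attaching the labels afterwards takes only $O(N)$ parameters.

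### 4.3 Networks of unrestricted depth

Additional layers defeat the dataset of Theorem 4.2. A vertex can compute averages of its neighbors' features and send them back, which places a breakpoint at $a$ without storing $a$ in the weights. The next theorem uses graphs on which this strategy is expensive too.

**Theorem 4.3 (Lower bound at any depth).** Let $N\ge2$, $n\ge1$ and $T\ge0$. There is an $(N,n,T)$-dataset with scalar integer features and labels in $\{0,1\}$ such that every MPNN that memorizes it has size

$$\Omega\big(N\rho_T(n/N)\big).$$

This holds for any number of layers, and also with global sums.

The proof is in Appendix B.4. It adds edges so that the vertices holding unread bits all receive the same message. Such a message can be absorbed into the biases, so it gives the network no additional degrees of freedom.

A network that separates two graphs can fit any labels on them after an affine change of its output. Theorems 4.1 and 4.3 therefore give the following.

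**Corollary 4.1 (A single pair).** Let $d=1$. Over all $T$-distinguishable pairs of graphs with at most $n$ vertices, the worst-case size of the smallest separating MPNN of any depth is $\Theta(\rho_T(n))$. In particular, it is $\Theta(n)$ when $(T+1)!\ge n$.

Likewise, for fixed $T$, $d$ and $\varepsilon>0$, and $2\le N\le n^{1-\varepsilon}$, the capacity at unrestricted depth is $\Theta(N(\log n)^T)$, with constants that depend on the fixed quantities.

**Remark 4.3 (Precision of the features).** The lower bounds need features of growing precision, as the hashing construction of Aamand et al. (2022) would lead one to expect. If the features are restricted to $\kappa$-bit integers, where $\kappa$ is at least a sufficiently large multiple of $\log(nN)$, the bounds become $\Omega(\min\{\kappa,N\rho_T(n)\})$ and $\Omega(\min\{\kappa,N\rho_T(n/N)\})$. This follows by running the same proofs with a smaller $W$ in Lemma C.2. For fixed $T$, the hard pair in Corollary 4.1 thus needs only polylogarithmically many bits per feature. The precision of the weights is never restricted.

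Our bounds at unrestricted depth do not match for all values of $N$.

**Open Problem.** Where between $N\rho_T(n/N)$ and $N\rho_T(n)$ does the capacity lie when the depth is unrestricted and $N$ is comparable to $n$ or larger?

## 5 Conclusions

We determined the number of parameters that a ReLU MPNN with $T$ layers needs to fit $N$ graphs with arbitrary real features. It is of order $N(\log n)^T$ for the first few rounds and saturates at $nN$. For two graphs, the same order is necessary at every depth. Since analytic activations need only constant size per layer, the choice of activation can change the required size exponentially, even on a dataset of two examples.

The lower bounds are worst-case statements about sum aggregation. They do not cover attention, or networks that apply a learned function to the two endpoint states of each edge.

## A Growth of $\rho_T$

*Proof of Lemma 4.1.* Take a nonempty sequence of cost at most $2n$. If $k_1\ge4$, replace $k_1$ by $\lfloor k_1/2\rfloor$. Otherwise delete $k_1$. In both cases the cost falls by a factor of at least $2$ and the product by a factor of at most $3$. Hence $\rho_T(2n)\le3\rho_T(n)$.

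(1) In a sequence of cost at most $n$, every entry is at most $\log n$. Since $k\le2^k/2$, the product of a nonempty sequence is at most half of the last term of its cost.

(2) The sequence of $T$ copies of $k$ has cost at most $2^kk^T\le2^k(\log n)^T\le n$.

(3) We may assume $n\ge7$. Let $\tau\ge0$ be the largest integer with $(\tau+1)!\le n/7$, so that $\tau<T$. Put $m=\lfloor n/(7(\tau+1)!)\rfloor$. Then $1\le m\le\tau+1$.

The sequence $(\tau+1,\tau,\dots,2)$ has product $(\tau+1)!$ and cost

$$(\tau+1)!\sum_{k=2}^{\tau+1}\frac{2^k}{k!}\le5(\tau+1)!.$$

If $m\ge2$, place $m$ in front of it. Since $2^m\le2\,m!\le2(\tau+1)!$, the resulting cost is at most $7m(\tau+1)!\le n$. The length is at most $T$, and the product is $m(\tau+1)!\ge n/14$. ∎

## B Proofs of the Main Results

### B.1 Upper bound

Let $U$ be the disjoint union of the vertex sets in the dataset, so $|U|\le nN$. A **$t$-class** is a level set of $c_t$ in $U$. It is **new** if $t=0$ or if it is not a $(t-1)$-class. Let $\nu_t$ be the number of new $t$-classes.

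Any two classes, from any rounds, are nested or disjoint. There are therefore fewer than $2|U|$ distinct classes. Each is new in exactly one round, so

$$\sum_{t\ge0}\nu_t\le2nN. \tag{1}$$

We use two elementary facts about a finite set of real numbers. The indicator of an interval agrees on this set with a linear combination of four ReLUs. Any function on a set of $m$ points agrees with an affine combination of at most $m$ ReLUs. We also fix a vector $w$ such that $z_0(v)=w^\top x_v$ takes distinct values on distinct features in the dataset.

For $S\subseteq U$, define

$$D_S(v)=n\,\mathbf 1_S(v)+|\Gamma(v)\cap S|\in\{0,\dots,2n-1\}.$$

Since degrees are less than $n$, this number determines both $\mathbf 1_S(v)$ and $|\Gamma(v)\cap S|$.

We build lists $\mathcal L_0,\dots,\mathcal L_T$ of subsets of $U$. They start empty, and we only append to them. Repeated entries count separately. The **cells of level $0$** are the $0$-classes. For $t\ge1$, two vertices lie in the same **cell of level $t$** if they have the same value of $D_S$ for every $S$ currently in $\mathcal L_{t-1}$. Thus cells are only ever subdivided.

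Every set appended to $\mathcal L_t$ will be a cell of level $t$ at that moment. By induction on $t$, all cells of level $t$ and all members of $\mathcal L_t$ are unions of $t$-classes. The **weight** of a cell of level $t$ is the number of new $t$-classes that it contains.

The following procedure applies, recursively, the standard halving argument for isolating one member of a family (see, for example, Wigderson & Yehudayoff, 2012).

**Procedure $\mathrm{Isolate}(t,X)$, for nonempty $X\subseteq U$.**

1. If $t=0$, let $C$ be any $0$-class that meets $X$, and go to step 4.
2. Let $S=\mathrm{Isolate}(t-1,X)$. Let $C$ be a cell of level $t$ that meets $S\cap X$.
3. While $C\cap X$ contains vertices $u,v$ with $c_t(u)\ne c_t(v)$, do the following.
   - Let $Y$ be the union of the $(t-1)$-classes $K$ with $|\Gamma(u)\cap K|\ne|\Gamma(v)\cap K|$.
   - Call $\mathrm{Isolate}(t-1,Y)$.
   - Replace $C$ by the level-$t$ cell of $u$ or that of $v$, whichever has smaller weight, breaking ties arbitrarily.
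4. Append $C$ to $\mathcal L_t$ and return it.

**Lemma B.1 (Isolation).** The procedure is well defined and terminates. Its output $C$ is such that $C\cap X$ is nonempty and lies in one $t$-class. Each iteration of step 3 produces a cell whose weight is at least $1$ and at most half the weight of the previous cell.

*Proof.* We use induction on $t$. The case $t=0$ is clear.

After step 2, the set $S$ belongs to $\mathcal L_{t-1}$, so $C\subseteq S$. Hence all vertices of $C\cap X$ have the same color $c_{t-1}$, and this remains true as $C$ shrinks. In step 3, the vertices $u$ and $v$ must therefore differ in their multisets of neighboring colors, so $Y$ is nonempty.

The inner call returns a union $S'$ of $(t-1)$-classes that contains exactly one of the classes forming $Y$. Thus $|\Gamma(u)\cap S'|\ne|\Gamma(v)\cap S'|$. The vertices $u$ and $v$ now lie in disjoint cells inside the previous cell, and both cells meet $X$. The $t$-classes of $u$ and $v$ are proper subsets of one $(t-1)$-class, so they are new. Both cells therefore have positive weight, and the lighter one has at most half the previous weight.

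It follows that the loop ends, and its stopping condition gives the claim. ∎

We fill the lists as follows. Suppose that two $T$-distinguishable graphs $G,G'$ in the dataset satisfy $|S\cap V(G)|=|S\cap V(G')|$ for every $S\in\mathcal L_T$. We call $\mathrm{Isolate}(T,X)$, where $X$ is the union of the $T$-classes that have different sizes in $G$ and $G'$. We repeat this until no such pair remains.

By Lemma B.1, the returned set contains exactly one of these classes, so it has different sizes in $G$ and $G'$. Each call thus strictly refines the partition of the graphs by their counts. As in Bondy (1972) and Kajitsuka & Sato (2025), this gives

$$|\mathcal L_T|\le N-1. \tag{2}$$

The next count is a form of the smaller-half argument of Hopcroft (1971).

**Lemma B.2 (Lengths of the lists).** For $t\in[T]$ and every integer $p\ge0$,

$$|\mathcal L_{t-1}|\le(1+p)\,|\mathcal L_t|+2^{1-p}\nu_t.$$

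*Proof.* Each call at level $t$ appends one entry to $\mathcal L_t$. It makes one call at level $t-1$ in step 2, and one for each cell produced in step 3. We must therefore count these cells.

Within one call, their weights are positive and fall by a factor of at least $2$ at each step. So at most $p$ of them have weight less than $2^p$.

Now take two cells $C'$ and $C''$ produced in step 3 at level $t$, possibly in different calls, with $C'$ produced first. The cell from which $C''$ was obtained is contained in $C'$ or disjoint from it. Hence $C''$ is disjoint from $C'$ or has at most half its weight. The produced cells with weight in $[2^j,2^{j+1})$ are thus pairwise disjoint, and there are at most $2^{-j}\nu_t$ of them. Summing over $j\ge p$ completes the proof. ∎

**Lemma B.3 (Implementation).** The dataset is memorized by an MPNN with $T$ layers and size $\lesssim d+N+\sum_{t=0}^T(|\mathcal L_t|+1)$.

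*Proof.* Write the final lists as $\mathcal L_t=(S_{t,1},S_{t,2},\dots)$, in the order of insertion. We construct layers with the scalar states

$$h_t=\sum_i(2n)^{-i}\,\mathbf 1_{S_{t,i}}.$$

Each $S_{0,i}$ is the preimage of a point under $z_0$. For $t\ge1$, layer $t$ first computes

$$z_t(v)=n\,h_{t-1}(v)+\sum_{u\in\Gamma(v)}h_{t-1}(u)=\sum_i(2n)^{-i}D_{S_{t-1,i}}(v).$$

Suppose that $\mathcal L_{t-1}$ had $q$ entries when $S_{t,i}$ was appended. Then $S_{t,i}$ consists of the vertices for which the first $q$ digits of $z_t(v)$ in base $2n$ have prescribed values. It is therefore the preimage of an interval under $z_t$. So, for every $t\geq 0$, one hidden layer with $4|\mathcal L_t|$ ReLUs computes $h_t$ from $z_t$ on $U$.

Finally,

$$\sum_{v\in V(G)}h_T(v)=\sum_i(2n)^{-i}\,|S_{T,i}\cap V(G)|$$

determines all the counts, since each is less than $2n$. Graphs with different labels thus have different sums. The network $F_{\mathrm{out}}$ interpolates the labels with at most $N$ ReLUs. ∎

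When there are many rounds, we use a full simulation instead. Its total size does not depend on $T$.

**Lemma B.4 (Full simulation).** Every function $U\to\mathbb R$ that is constant on the $T$-classes is the final state of an MPNN with at most $T$ layers and size $\lesssim d+nN$. Consequently, the dataset can be memorized with this size.

*Proof.* Let $T'\le\min\{T,|U|\}$ be the first round whose classes are the $T$-classes. For $t\le T'$, we construct scalar functions $z_t$ whose level sets are exactly the $t$-classes. The function $z_0$ is already chosen.

Given $z_t$ with $t<T'$, put

$$h_t=z_t+\sum_{K}\beta_K\mathbf 1_K,\qquad z_{t+1}(v)=\lambda h_t(v)+\sum_{u\in\Gamma(v)}h_t(u),$$

where $K$ ranges over the new $t$-classes. This takes $O(\nu_t+1)$ parameters, and $z_{t+1}$ is constant on the $(t+1)$-classes.

Let $c_{t+1}(u)\ne c_{t+1}(v)$, and regard $z_{t+1}(u)-z_{t+1}(v)$ as a polynomial in $\lambda$ and the $\beta_K$.

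- If $c_t(u)\ne c_t(v)$, the monomial $\lambda$ has the nonzero coefficient $z_t(u)-z_t(v)$.
- If $c_t(u)=c_t(v)$, some $t$-class $K$ contains different numbers of neighbors of $u$ and $v$. This class is new, because for $t\ge1$ the two vertices have equal neighbor counts in every $(t-1)$-class. The monomial $\beta_K$ then has a nonzero coefficient.

We choose the parameters outside the zero sets of these finitely many nonzero polynomials.

The last layer interpolates the required function from $z_{T'}$ with at most $|U|$ ReLUs. By (1), the total size is $\lesssim d+nN$. To memorize the dataset, take the final state $\sum_i(2n)^{-i}\mathbf 1_{K_i}$, where $K_1,K_2,\dots$ are the $T$-classes, and finish as in Lemma B.3. ∎

*Proof of Theorem 4.1.* Set $Q_0=N$. For $i\in[T]$, let $p_i$ be the least nonnegative integer with $2^{p_i}Q_{i-1}\ge\nu_{T-i+1}$, and put

$$k_i=p_i+3,\qquad Q_i=k_iQ_{i-1}.$$

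By (2), Lemma B.2 and induction, $|\mathcal L_{T-i}|\le Q_i$. By the minimality of $p_i$,

$$Q_{i-1}2^{k_i}\le8Q_{i-1}+16\nu_{T-i+1}.$$

Let $\tau$ be the first index with $Q_\tau>nN$, or let $\tau=T$ if there is none. The $Q_i$ grow by a factor of at least $3$ at each step, so $\sum_{i=1}^\tau Q_{i-1}\le\frac32nN$. Together with (1), this gives

$$\sum_{i=1}^\tau k_1\cdots k_{i-1}2^{k_i}=\frac1N\sum_{i=1}^\tau Q_{i-1}2^{k_i}\le44n.$$

By Definition 4.1 and Lemma 4.1, $Q_\tau\le N\rho_T(44n)\le3^6N\rho_T(n)$.

If $Q_\tau>nN$, then $nN\lesssim N\rho_T(n)$, and Lemma B.4 proves the theorem. Otherwise $\tau=T$, and Lemma B.3 gives size $\lesssim d+\sum_{i=0}^TQ_i\lesssim d+Q_T\lesssim d+N\rho_T(n)$. ∎

### B.2 Parity graphs

From now on $d=1$. Consider a feed-forward network with one input. Its **pattern** at $x$ is the set of ReLU units whose argument is positive at $x$. The network **splits** an integer $a$ if its patterns at $a-1$, $a$ and $a+1$ are not all equal. For a fixed pattern, every unit is affine in the input. So if $a$ is not split, the value $f$ of every unit satisfies

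$$f(a-1)+f(a+1)=2f(a). \tag{3}$$

Lemma C.2 provides, for all positive integers $R$ and $W$, positive integers $a_1,\dots,a_R$ at mutual distance at least $3$, such that every one-input network of size at most $W$ splits fewer than $2W$ of them. We call these points **$W$-hard**.

**Lemma B.5 (Linear lower bound).** For all $N\ge2$, $n\ge1$ and $T\ge0$, some $(N,n,T)$-dataset with integer features and binary labels requires size $\Omega(N)$, at any depth and with global sums.

*Proof.* We may assume $N\ge6$. Take $R=\lfloor N/3\rfloor$ points that are $W$-hard for $W=\lfloor R/2\rfloor$. For each $j$, give the one-vertex graphs with features $a_j-1$, $a_j$ and $a_j+1$ the labels $0$, $1$ and $0$. On one-vertex graphs, an MPNN is a one-input feed-forward network of no larger size. By (3), it must split all $R$ points, so its size exceeds $W$. ∎

**Construction.** Take a rooted tree whose leaves all have the same depth $\tau\ge1$. Give each leaf $j$ a positive integer $a_j$, with these integers at mutual distance at least $3$. Each node $g$ of the tree receives a **block** $B_g$ of vertices, and each vertex has a **parity** in $\{0,1\}$.

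- For a leaf $j$, the block consists of the four vertices $(j,b,s)$ with $b\in\{0,1\}$ and $s\in\{-1,1\}$. Such a vertex has parity $b$ and feature $a_j+sb$. We call $(j,b,-1)$ and $(j,b,1)$ **twins**.
- For an internal node $g$, the block consists of the vertices $(g,y)$, where $y$ assigns a bit $y_c$ to each child $c$ of $g$. The parity is $\sum_cy_c\bmod2$. We number the internal nodes $-1,-2,\dots$ and use the number of $g$ as the feature on its block.

For each child $c$ of $g$, join $(g,y)$ to all vertices of $B_c$ that have parity $y_c$. Twins then have the same neighbors. For $e\in\{0,1\}$, the graph $G^e$ is obtained by keeping only the vertices of parity $e$ in the root block.

Suppose that the tree comes from a nonempty sequence of cost at most $m$. It has at most $m/2$ leaves, so $G^e$ has at most $3m$ vertices.

**Lemma B.6.** The graphs $G^0$ and $G^1$ are $\tau$-distinguishable.

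*Proof.* The feature of a vertex determines its block. We claim that if $g$ has height $t$ in the tree, then the color $c_t$ of a vertex in $B_g$ determines its parity, by the same rule in both graphs.

For $t=0$, the feature determines $b$. For $t\ge1$, the color of $(g,y)$ determines the colors $c_{t-1}$ of its neighbors in each child block $B_c$. Such neighbors exist, and by induction their colors determine $y_c$. This proves the claim.

The root blocks of $G^0$ and $G^1$ have opposite parities. So the colors in the root block of $G^0$ after $\tau$ rounds do not occur in $G^1$. ∎

For a leaf $j$, define the **flip** $\varphi_j$ as follows. It sends $(j,b,s)$ to $(j,1-b,s)$. For each proper ancestor $g$ of $j$, it changes in $(g,y)$ the bit $y_c$ of the child $c$ that lies toward $j$. It fixes all other vertices.

**Lemma B.7.** Let $G^0[j]$ be obtained from $G^0$ by changing the feature of each $(j,b,s)$ to $a_j+s(1-b)$. Then $\varphi_j$ is an isomorphism from $G^0[j]$ to $G^1$ that preserves features and blocks.

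*Proof.* The flip changes parity exactly in the blocks on the path from $j$ to the root. Consider a node $g$ with a child $c$. If $c$ is on the path, both $y_c$ and the parities in $B_c$ change. If it is not, neither changes. So adjacency is preserved. The parity of the root block changes from $0$ to $1$, and the features agree by the definition of $G^0[j]$. ∎

### B.3 Lower bound for $T$ layers

*Proof of Theorem 4.2.* For $T=0$, use Lemma B.5. Let $T\ge1$.

**The tree.** Take the tree of a sequence that attains $\rho_T(n/6)$, and let $\tau$ be its height. Its blocks contain at most $n/2$ vertices. This also holds if $\tau=0$, when there are four vertices.

If $\tau<T$, add a new root with two paths descending from it. The first path ends at the old root, at depth $T-\tau$. The second ends at a new leaf, at depth $T$. This adds at most $4(T+1)\le n/2$ vertices to the blocks.

In either case, all leaves now have depth $T$, the root has at least two children, and the graphs $G^0$ and $G^1$ have at most $n$ vertices.

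**The dataset.** Take $\lfloor N/2\rfloor$ copies of this tree, with $R\ge\lfloor N/2\rfloor\rho_T(n/6)$ leaves in total. Assign to the leaves $R$ points that are $W$-hard for $W=\lfloor R/2\rfloor$. Each copy gives two graphs $G^0$ and $G^1$, which we label $0$ and $1$. Graphs from the same copy are $T$-distinguishable by Lemma B.6. Graphs from different copies have different features.

**A small network confuses a pair.** Let an MPNN have $L\le T$ layers and size at most $W$. Its first network $F_0$ fails to split some point $a_{j^*}$. Consider the pair $G^0,G^1$ whose tree contains $j^*$. We show that, for every node $g$, the sum of $h_L$ over $B_g$ is the same in the two graphs. By Lemma B.7, it is enough to find, for each $g$, a leaf $j$ such that $G^0$ and $G^0[j]$ have the same final states on $B_g$.

Edges join only blocks that are adjacent in the tree, so distances between blocks are at least the corresponding distances in the tree. If $g$ is not the root, choose $j$ in the subtree of a child of the root that does not contain $g$. Then $B_g$ is at distance greater than $T$ from $B_j$. A change of features in $B_j$ cannot reach $B_g$ in $L$ layers.

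If $g$ is the root, choose $j=j^*$. By (3), the initial states of each pair of twins in $B_j$ sum to $2F_0(a_j)$, both in $G^0$ and in $G^0[j]$. Twins have the same neighbors, so outside $B_j$ the states agree initially and after the first layer. By induction, the states after $\ell\ge1$ layers agree at all vertices at distance at least $\ell$ from $B_j$. The root block is at distance at least $T\ge L$, so its final states agree.

Summing over the blocks gives $\mathcal N(G^0)=\mathcal N(G^1)$. Every memorizing network therefore has size greater than $W$, and $W=\Omega(N\rho_T(n))$ by Lemma 4.1. ∎

### B.4 Lower bound at any depth

*Proof of Theorem 4.3.* Put $m=N-1$, $r=\rho_T(n/(6m))$ and $R=mr$. By Lemma 4.1, $r\ge\rho_T(n/N)/27$. If $r=1$ or $R<4$, the claim follows from Lemma B.5. So assume $r\ge2$, and let $W=\lfloor R/4\rfloor\ge1$.

**The dataset.** Take $m$ copies of the tree of a sequence that attains $r$. Assign $W$-hard points to their $R$ leaves, and give all their internal nodes distinct negative numbers. Call an internal node a **bottom node** if its children are leaves.

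For $z\in\{0,1\}^m$, construct a graph $H^z$ in three steps.

1. Take the disjoint union of the graphs $G^{z_i}$ of the $m$ trees.
2. Replace every vertex $v$ by two copies $(v,0)$ and $(v,1)$, with the same feature and parity. Replace every edge $uv$ by all four edges between the copies of $u$ and those of $v$.
3. For every bottom node $g$ and every leaf $j$, in any tree, that is not a child of $g$, join $(u,\sigma)$ to $(v,\sigma)$ for all $u\in B_g$, $v\in B_j$ and $\sigma\in\{0,1\}$.

The graph $H^z$ has at most $2m\cdot3n/(6m)=n$ vertices. Twins with the same index $\sigma$ still have the same neighbors. We let flips act on the first coordinate of $(v,\sigma)$. They preserve blocks and $\sigma$, so they also preserve the edges of step 3.

Label $H^0$ with $0$. Label $H^{e_1},\dots,H^{e_m}$ with $1$, where $e_i$ is the $i$-th unit vector. Step 3 adds no edge between a block and one of its child blocks. The proof of Lemma B.6 therefore still applies and shows that $H^0$ and $H^{e_i}$ are $T$-distinguishable.

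**Reduction to a one-input network.** Let an MPNN with global sums have size at most $W$ and any number $L$ of layers. Let $h_\ell$ be its states on $H^0$. Let $Z$ be the set of vertices of $H^0$ in the blocks of bottom nodes, and define

$$\mu_\ell=\frac12\sum_{v\in Z}h_\ell(v),\qquad\gamma_\ell=\sum_{v\in V(H^0)}h_\ell(v).$$

For $x\in\mathbb R$, put

$$f_0(x)=F_0(x),\qquad f_{\ell+1}(x)=F_{\ell+1}\big(f_\ell(x),\mu_\ell,\gamma_\ell\big).$$

The vectors $\mu_\ell$ and $\gamma_\ell$ are constants, so they can be absorbed into the biases. Hence a single one-input feed-forward network of size at most $W$ computes all of $f_0,\dots,f_L$. It splits fewer than $2W\le R/2$ of the points. Since $r\ge2$, some tree $i$ has two distinct leaves $j$ and $j'$ whose points are not split.

We show that $\mathcal N(H^0)=\mathcal N(H^{e_i})$. Let $A$ be the set of vertices of $H^0$ in the blocks of $j$ and $j'$. We compare three assignments of features on the underlying graph of $H^0$. They agree outside $A$.

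- The assignment $x$ is the original one.
- The assignment $x'$ gives both copies of $(j,b,s)$ the feature $a_j+s(1-b)$, and otherwise equals $x$. By Lemma B.7, the resulting graph is isomorphic to $H^{e_i}$.
- The assignment $\bar x$ gives the whole block of $j$ the feature $a_j$, and the whole block of $j'$ the feature $a_{j'}$.

**Symmetry under $\bar x$.** We claim that under $\bar x$, in every layer, the neighbor sum of each vertex of $A$ is half the sum of the states over $Z$.

Two automorphisms preserve $\bar x$, and hence preserve the states. The first exchanges $\sigma=0$ and $\sigma=1$. The second is $\varphi_j\varphi_{j'}$, which is an automorphism because it changes the parity at the root of tree $i$ twice.

Consider a vertex $((j,b,s),\sigma)$; the case of $j'$ is the same. All its neighbors lie in $Z$. In the block of a bottom node other than the parent of $j$, its neighbors are the vertices with index $\sigma$. The first automorphism exchanges them with the rest of that block. In the block of the parent, its neighbors are the vertices with $y_j=b$. The second automorphism exchanges them with the rest of that block. The vertex thus receives half the sum of every bottom block, which proves the claim.

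**Comparison of the three assignments.** We prove two statements by induction on $\ell$, for all $\xi\in\{x,x',\bar x\}$ together.

(a) Under $\xi$, every vertex $v\notin A$ has state $h_\ell(v)$ after $\ell$ layers.

(b) Under $\xi$, every vertex $v\in A$ has state $f_\ell(\xi_v)$ after $\ell$ layers.

Both hold for $\ell=0$. Assume that they hold for $\ell$. Under each assignment, a pair of twins in $A$ has features $\{a-1,a+1\}$ or $\{a,a\}$, where $a\in\{a_j,a_{j'}\}$ is the point of its leaf. By (b) and (3), their states sum to $2f_\ell(a)$ in either case.

Together with (a), this shows that the global sum is $\gamma_\ell$ under all three assignments. Since twins have the same neighbors, the neighbor sum of each vertex outside $A$ is also the same under all three. This proves (a) for $\ell+1$.

The neighbors of a vertex in $A$ lie in $Z$, which is disjoint from $A$. By (a), its neighbor sum under $\xi$ equals its neighbor sum under $\bar x$. By the symmetry claim and (a) again, this sum is $\mu_\ell$. Its next state is therefore $F_{\ell+1}(f_\ell(\xi_v),\mu_\ell,\gamma_\ell)=f_{\ell+1}(\xi_v)$, which proves (b).

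For $\ell=L$, the same calculation shows that the sum of the final states is $\gamma_L$ under both $x$ and $x'$. Hence $\mathcal N(H^0)=\mathcal N(H^{e_i})$. Every memorizing network therefore has size greater than $W=\Omega(N\rho_T(n/N))$. ∎

## C Breakpoints of Feed-Forward Networks

We use the following form of Warren's bound on sign patterns.

**Lemma C.1 (Goldberg & Jerrum, 1995).** Let $K\ge W$, and let $P_1,\dots,P_K$ be real polynomials of degree at most $D\geq 1$ in $W$ variables. As $\theta$ ranges over $\mathbb R^W$, the vector $(\operatorname{sgn}P_i(\theta))_{i\in[K]}\in\{-1,0,1\}^K$ takes at most $(8eKD/W)^W$ values.

The next lemma is a variant of the lower bounds of Sontag (1997) and Siegel (2024), and it rests on the same count of degrees of freedom. We need a statement about activation patterns that holds for all architectures at once, so we include a proof.

**Lemma C.2 (Hard points).** Let $R,W\ge1$ be integers and $M=2^{13}W^3R^24^W$. There are $a_1,\dots,a_R\in[M]$ at mutual distance at least $3$ such that every one-input feed-forward network of size at most $W$ splits fewer than $2W$ of them.

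*Proof.* Choose the points independently and uniformly from $[M]$. The probability that two of them are at distance at most $2$ is at most $5R^2/M<1/2$.

An architecture specifies the number of units, which of them apply a ReLU, and which connections are present. There are at most $W2^W(W^2+1)^W\le(8W^2)^W$ architectures of size at most $W$. Fix one, and write its parameters as $\theta\in\mathbb R^W$, adding unused coordinates if necessary.

Choose a ReLU unit, and prescribe which of the earlier ReLU units are active. The argument of the chosen unit then becomes a polynomial $P(\theta,x)$ that is affine in $x$ and has degree at most $W$ in $\theta$. Fewer than $2^W$ polynomials arise in this way.

Suppose that the network splits $a$. Consider the first ReLU unit whose activity is not constant on $\{a-1,a,a+1\}$. All earlier ReLU units have constant activity there. So, for one of the polynomials $P$,

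$$\text{the truth value of }P(\theta,x)>0\text{ is not constant on }\{a-1,a,a+1\}. \tag{4}$$

Fix a set $I\subseteq[R]$ of $2W$ indices and one such polynomial $P_j$ for each $j\in I$. There are at most $R^{2W}2^{2W^2}$ choices. Apply Lemma C.1 to the $2W(M+2)$ polynomials $P_j(\cdot,x)$ with $j\in I$ and $x\in\{0,\dots,M+1\}$. They have at most

$$(16eW(M+2))^W\le(87WM)^W$$

sign vectors.

For fixed $\theta$, the function $P_j(\theta,\cdot)$ is affine, so the truth value of $P_j(\theta,x)>0$ changes at most once as $x$ increases. Each sign vector therefore leaves at most two values of $a_j$ for which (4) holds with $P=P_j$. The probability that all the points $a_j$, $j\in I$, take these values is at most $(2/M)^{2W}$.

By a union bound, the probability that some network of size at most $W$ splits at least $2W$ points is at most

$$(8W^2)^W\,R^{2W}\,2^{2W^2}\,(87WM)^W\Big(\frac2M\Big)^{2W}=\Big(\frac{2784\,W^3R^24^W}{M}\Big)^W<\frac12.$$

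So some choice of the points has both required properties. ∎
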